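\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{\textbf{The Tradeoff Between Rounds and Bits for Recursive Normalized Cuts Over Distributed Data in Fixed Dimension}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Yan, Wang, Wang, Wu and Wang cluster distributed data in a single round: the sites send codewords, and a server applies normalized cuts to them recursively. We determine how far any such scheme can be improved, and what each further round is worth. We consider data in $[0,1]^d$, a Gaussian kernel, and eigenvectors rounded by sign. The dimension, the bandwidth, the number of sites (at least two) and the recursion tree are fixed. Every cut is assumed to satisfy mass, eigengap, normalization and linear margin conditions with a sufficiently large fixed constant. Suppose the recursion has depth $D$, and the non-distributed labels must be reproduced on all but an $\eps$ fraction of an arbitrarily large data set. With $r<D$ rounds, the optimal worst-case communication is
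\[
\eps^{-\frac{2d}{(d+1)r}+o(1)}\ \text{bits},
\]
while with $D$ rounds $\eps^{-o(1)}$ bits suffice. The lower bound holds for all randomized protocols, and the upper bound is attained deterministically with weighted codewords. In particular, for three or more clusters, the best error exponent for one round of $k$ bits is $(d+1)/(2d)$. Under these conditions the rate $k^{-2/d}$ is thus unattainable when $d\le 2$ and can be beaten when $d\ge 4$.
\end{abstract}

\section{Introduction}
\label{section:introduction}
Normalized cuts \cite{ShiMalik} split a data set in two according to the second eigenvector of a graph Laplacian. To obtain more clusters, one splits the parts again. When the data are held at several sites, one would like to compute the resulting labels without moving the data.

Yan, Wang, Wang, Wu and Wang \cite{YWWWW} proposed a simple architecture for this task. Each site compresses its data to $k$ codewords without consulting the others. A server clusters the codewords and replies, and the sites label their points. Building on the perturbation model and the assumptions of \cite{YHJ}, their Theorem~3 bounds the additional clustering error by $O(k^{-2/d})$ in dimension $d$. The recursion enters this bound only through the constant, which depends on the number of clusters and on the smallest eigengap.

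There is a reason to expect the recursion to matter more. The first cut depends on integrals of smooth functions against the data, and these are cheap to summarize. The second cut depends on the data lying on one side of the first. A site that chooses its codewords does not yet know where the first cut will fall, so it has to prepare for all positions. The same difficulty returns at every level. We therefore ask: {\it how many bits do recursive normalized cuts need when there are fewer rounds than levels?}

We answer this question up to a factor $\eps^{o(1)}$, where $\eps$ is the permitted fraction of labels that differ from the non-distributed ones. We fix the dimension, the Gaussian bandwidth, the number $S\ge2$ of sites and a recursion tree of depth $D$. We assume that every cut is regular in the sense of Section~\ref{section:ncut}, with a sufficiently large constant. For large data sets, the optimal worst-case number of bits in $r$ rounds is then
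\begin{equation}
\label{eq:main}
\eps^{-\frac{2d}{(d+1)r}+o(1)}\quad\text{if } r<D,
\qquad\qquad
\eps^{-o(1)}\quad\text{if } r\ge D .
\end{equation}
Each round up to the $D$-th thus saves a power of $1/\eps$, and subpolynomial communication is possible exactly when there is a round for every level. If $K$ clusters are split off one at a time, this means $K-1$ rounds.

The architecture of \cite{YWWWW} is the case $r=1$, and any tree with three or more leaves has $D\ge2$. Suppose that a codeword occupies $k^{o(1)}$ bits. By \eqref{eq:main}, no choice of codewords, server algorithm and labelling rule guarantees error $k^{-\alpha}$ on regular data for any $\alpha>(d+1)/(2d)$, while every smaller exponent is attainable. For $d\le2$ this excludes the rate $k^{-2/d}$, so the modelling assumptions behind that rate cannot be replaced by eigengap and margin conditions. For $d=3$ the exponent $2/d$ is the optimal one, and for $d\ge4$ it can be improved.

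Our main contribution is the lower bound. We make the recursion carry out a computation: the position of one cut selects an entry from a table hidden in the data, and that entry determines the position of the next cut. The hard data sets are discretizations of densities that converge uniformly, as $\eps\to0$, to one fixed bounded density with separated components.

Section~\ref{section:method} sets up the problem and describes the protocol. Section~\ref{section:related} discusses earlier work. Section~\ref{section:theory} proves the upper bound and Section~\ref{section:lower} the lower bound. Section~\ref{section:conclusion} concludes.

\section{A framework for recursive cuts on distributed data}
\label{section:method}

\subsection{Recursive normalized cuts}
\label{section:ncut}
Let $\Omega=[0,1]^d$ and $\kappa(x,y)=\exp(-|x-y|^2/(2\sigma^2))$, where $\sigma>0$ is fixed. For a nonzero finite positive measure $\mu$ on $\Omega$, put
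\[
\deg_\mu(x)=\int \kappa(x,y)\,d\mu(y),\qquad
P_\mu g(x)=\frac{1}{\deg_\mu(x)}\int\kappa(x,y)g(y)\,d\mu(y).
\]
The operator $P_\mu$ is compact, self-adjoint and positive semidefinite on $L^2(\deg_\mu d\mu)$. Its eigenvalues, padded with zeros if necessary, are $1=\lambda_1>\lambda_2\ge\lambda_3\ge\dots\ge0$. When $\lambda_2>\lambda_3$, let $\varphi_\mu$ be the second eigenfunction. The identity $\varphi_\mu=P_\mu\varphi_\mu/\lambda_2$ extends it to a bounded analytic function on $\R^d$. We normalize it by $\varphi_\mu(0)=-1$ when this is possible. For an empirical measure, the numbers $1-\lambda_j$ are the eigenvalues of the normalized Laplacian used in \cite{YWWWW}, and $\varphi_\mu$ has the signs of its second eigenvector.

Fix a full binary tree $T$ with $K$ leaves and depth $D$, drawn so that its leftmost leaf has depth $D$. Assign the set $\Omega$ to the root. At an internal node $v$ with set $A_v$, let $\varphi_v$ be the second eigenfunction of the restriction $\mu|_{A_v}$. The left child receives $A_v\cap\{\varphi_v<0\}$ and the right child receives the rest. The sets at the leaves are the clusters. They do not change if $\mu$ is multiplied by a constant.

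A probability measure $\mu$ is {\it $(M,\eps)$-regular} if the following hold at every internal node $v$.
\begin{itemize}
\item[(R1)] The measure $\mu|_{A_v}$ has mass at least $1/M$ and eigengap $\lambda_2-\lambda_3\ge1/M$. Its second eigenfunction can be normalized as above, and $|\varphi_v|\le M$ on $\Omega$.
\item[(R2)] $\mu(A_v\cap\{|\varphi_v|\le t\})\le M(t+\eps^2)$ for all $t\ge0$.
\end{itemize}
Condition (R2) is the margin that a bounded density has at a nondegenerate cut. The term $\eps^2$ allows for the discreteness of a large data set.

\subsection{Protocols}
There are $S\ge2$ sites, each holding $N$ points of $\Omega$, possibly with repetitions. Let $\mu$ be the empirical measure of all $SN$ points. In a {\it round}, the sites simultaneously send messages to a server, which has no data, and the server replies to each. After $r$ rounds every site labels its own points. The {\it error} is the fraction of points whose labels differ from the clusters of $\mu$, minimized over permutations of the $K$ labels. Message lengths are fixed in advance, and the {\it cost} is their sum. Local computation and shared randomness are free.

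Consider protocols that, on every $(M,\eps)$-regular input, have error at most $\eps$ with probability at least $2/3$. Let $B_r(\eps,N)$ be the least cost of such a protocol with $r$ rounds, and let $B_r(\eps)=\sup_N B_r(\eps,N)$.

\subsection{Local compression}
Fix an integer $m\ge2$. We use two known ways to replace a finite set of equally weighted points in $\R^d$ by a subset with nonnegative weights and the same total weight.
\begin{itemize}
\item[(C1)] By Carath\'eodory's theorem, $O(1)$ points suffice to preserve the weighted sum of every polynomial of degree less than $m$.
\item[(C2)] For $0<\eta<1/2$, $O(\eta^{-2d/(d+1)}\log(1/\eta))$ points suffice to preserve, up to $\eta$ times the total weight, the weight of every set defined by at most $D$ polynomial inequalities of degree less than $m$.
\end{itemize}
The constants depend only on $d,m,D$. For $d\ge2$, (C2) is the theorem of Matou\v{s}ek, Welzl and Wernisch \cite{MWW} for set systems with dual shatter function $O(t^d)$, which these semialgebraic systems have; see \cite[Chapter~5]{Matousek}. For $d=1$ one takes quantiles.

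\subsection{Algorithmic description}
Divide $\Omega$ into $O(\eps^{-2d/m})$ cubes of side at most $\eps^{2/m}$, called {\it blocks}. On a block, a function of bounded $C^m$ norm is within $O(\eps^2)$ of a polynomial of degree less than $m$.

Algorithm~\ref{algorithm:main} maintains estimates $\hat\varphi_v$ of all the eigenfunctions. To {\it route} a point is to send it down $T$ according to the signs of these estimates. Set
\[
\delta_\ell=(C_1\eta)^\ell,\qquad\text{with $\eta$ chosen so that}\quad\delta_r=\frac{\eps}{2KM},
\]
where $C_1$ is a constant to be fixed in Section~\ref{section:upper}. After round $\ell\ge1$, a point $x$ is {\it settled} if $|\hat\varphi_v(x)|>3\delta_\ell$ at every internal node on its route. Initially no point is settled.

\begin{algorithm}
\caption{Recursive normalized cuts in $r$ rounds}
\label{algorithm:main}
\begin{algorithmic}[1]
\FOR{each of the $r$ rounds}
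\FOR{each site and each block}
\STATE Apply (C1) to the settled points routed to each leaf;
\STATE Apply (C2) to the unsettled points;
\STATE Send the weighted codewords, rounded to $O(\log(1/\eps))$ bits each;
\ENDFOR
\STATE The server returns all codewords to all sites;
\STATE Each site runs the recursion on the weighted codewords to obtain new $\hat\varphi_v$;
\ENDFOR
\STATE Each site labels its points by routing them.
\end{algorithmic}
\end{algorithm}

\noindent
The rounding moves each codeword by at most $\eps^2$ within $\Omega$, and changes the weights by at most $\eps^2$ in total.

\section{Related work}
\label{section:related}
The closest work is \cite{YWWWW} and its non-distributed predecessor \cite{YHJ}, which bound the error of codeword methods from above. Chen, Sun, Woodruff and Zhang \cite{CSWZ} give nearly tight communication bounds for clustering a graph whose edges are distributed. Their bounds grow with the number of vertices, whereas our graph is generated by a kernel and our costs are independent of $N$. Distributed kernel PCA is studied in \cite{Balcan}, and distributed Euclidean clustering recently in \cite{CWWZ}. Agarwal, Khanna, Li and Patil \cite{AKLP} separate one round from two for approximating a hierarchical clustering objective on graphs. We know of no earlier lower bound that exploits the recursion in normalized cuts.

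The exponent $2d/(d+1)$ is familiar from the discrepancy of halfspaces \cite{Alexander,MWW}. Huang and Yi \cite{HuangYi} relate discrepancy to the communication needed for distributed range-counting summaries. Li, Lin and Woodruff \cite{LLW} prove tight bounds of a similar form for sketching hinge losses. In those problems the ranges or queries are part of the task. Here they must be produced by an eigenvalue problem, and the answer to one query must produce the next.

Narrowing an uncertain region in successive passes goes back to selection algorithms \cite{MunroPaterson}, and Algorithm~\ref{algorithm:main} combines this idea with (C1) and (C2). Lower bounds with exponents of order $1/r$ are known for low-dimensional optimization \cite{GuhaMcGregor,AKZ}. We reduce from pointer chasing, whose analysis is due to Nisan and Wigderson \cite{NW}; see also \cite{Yehudayoff}. Our tables are made of thin oscillating ridge functions, in the spirit of the ridgelets of Cand\`es \cite{Candes}. The operator view of spectral clustering follows \cite{LBB}.

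\section{Analysis of the algorithm}
\label{section:theory}
We first show that an eigenfunction depends on the data only through smooth test functions. We then track this dependence down the tree. For a signed measure $\nu$, or any element of the dual space $C^m(\Omega)^*$, write
\[
\|\nu\|=\sup\{\nu(g):\ \|g\|_{C^m(\Omega)}\le1\}.
\]
This norm is at most the total variation. We identify a density with its measure, and write $x=(x_1,x')$ with $x'\in\R^{d-1}$.

\subsection{Perturbation analysis}
\begin{lemma}
\label{lemma:smooth}
Let $\mu$ be a positive measure for which $\lambda_2>\lambda_3$ and the normalized eigenfunction $\varphi_\mu$ exists.
\begin{itemize}
\item[(a)] The map $\nu\mapsto\varphi_\nu$ is defined for positive measures near $\mu$. It extends to a neighborhood of $\mu$ in $C^m(\Omega)^*$ as a smooth map into $C^j(\Omega)$, for every $j$. On nonzero positive measures, $\lambda_2$ and $\lambda_3$ are continuous.
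\item[(b)] Suppose $\mu$ has mass at most $1$ and satisfies the bounds in (R1). There are $c,C>0$ depending only on $d,\sigma,m,M$ such that $\|\varphi_\mu\|_{C^m}\le C$, and $\|\varphi_\nu-\varphi_\mu\|_\infty\le C\|\nu-\mu\|$ for all positive $\nu$ with $\|\nu-\mu\|\le c$.
\item[(c)] Suppose $\partial_1\varphi_\mu>0$ on $\Omega$, and $\varphi_\mu$ is negative on the face $x_1=0$ and positive on the face $x_1=1$. For $\nu$ near $\mu$ we have $\{\varphi_\nu<0\}=\{x_1<\gamma_\nu(x')\}$ in $\Omega$. The map $(\nu,x')\mapsto\gamma_\nu(x')$ is smooth, and its derivatives up to any given order are bounded for $\nu$ near $\mu$.
\end{itemize}
\end{lemma}
\begin{proof}
The formula $P_\nu g(x)=\nu(\kappa(x,\cdot)g)/\nu(\kappa(x,\cdot))$ makes sense for $\nu$ near $\mu$, as the denominator stays positive. It defines a smooth map from $\nu$ to the bounded operators $C^m\to C^j$, for every $j$. In particular $P_\nu$ is compact on $C^m$. For positive $\nu$, its nonzero eigenvalues and their algebraic multiplicities are the same on $C^m$ as on $L^2(\nu)$. Isolated eigenvalues of finite multiplicity vary continuously, and a simple one varies smoothly together with its Riesz projection \cite{Kato}. The identity $\varphi_\nu=P_\nu\varphi_\nu/\lambda_2$ gives smoothness into $C^j$. This proves (a).

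The positive measures of mass at most $1$ form a compact set for $\|\cdot\|$, by the Arzel\`a--Ascoli theorem. By continuity of the eigenvalues and the projection, (R1) defines a closed subset. A finite cover gives (b). Part (c) is the implicit function theorem.
\end{proof}

\subsection{The upper bound}
\label{section:upper}
\begin{theorem}
\label{thm:upper}
Fix $d,\sigma,S,T,M$ and $r\ge1$. As $\eps\to0$,
\[
B_r(\eps)\le\eps^{-\frac{2d}{(d+1)r}-o(1)},\qquad\text{and}\qquad B_r(\eps)\le\eps^{-o(1)}\ \text{ if } r\ge D.
\]
Both bounds are attained by deterministic protocols.
\end{theorem}
\begin{proof}
We claim that after round $\ell\ge1$ of Algorithm~\ref{algorithm:main},
\begin{equation}
\label{eq:invariant}
\|\hat\varphi_v-\varphi_v\|_\infty\le\delta_\ell\quad\text{for all internal }v .
\end{equation}
Consider round $\ell+1$, where $0\le\ell<r$. We take $\eps$ small, so that $\eta$ is small and $\eps^2\le\eta\delta_\ell$. The implied constants in the proof of \eqref{eq:invariant} do not depend on $C_1$.

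By \eqref{eq:invariant}, a settled point follows its true route, and $|\varphi_u|>2\delta_\ell$ along that route. If $\ell\ge1$, an unsettled point lies in $A_u\cap\{|\varphi_u|\le4\delta_\ell\}$, where $u$ is the first node at which the test fails. By (R2), the unsettled points have total weight $O(\delta_\ell)$. This is also true for $\ell=0$.

We show, going down the tree, that the new estimate at each node $v$ has error $O(\eta\delta_\ell)$. Assume this for the proper ancestors $u$ of $v$. Let $\bar\varphi_u$ be a blockwise polynomial approximation of $\varphi_u$ with error $O(\eps^2)$, and let $s_u=\pm1$ be the sign that leads from $u$ towards $v$. For a sufficiently large $e=O(\eta\delta_\ell)$, put
\[
A^-=\{s_u\bar\varphi_u>e\text{ for all such }u\},\qquad
A^+=\{s_u\bar\varphi_u>-e\text{ for all such }u\}.
\]
Both $A_v$ and the set of points whose roundings are routed to $v$ by the new estimates lie between $A^-$ and $A^+$. If $x\in A^+\setminus A^-$ and $u$ is the first ancestor with $s_u\bar\varphi_u(x)\le e$, then $x\in A_u$ and $|\varphi_u(x)|\le2e$. Hence $\mu(A^+\setminus A^-)=O(\eta\delta_\ell)$. Since $e\le\delta_\ell$, this set contains no settled point.

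Let $\hat\mu$ be the measure of the codewords before rounding. Applying (C2) to $A^+$ and $A^-$ in each block gives $\hat\mu(A^+\setminus A^-)=O(\eta\delta_\ell)$. It remains to compare $\mu$ and $\hat\mu$ on $A^-$. Replace a test function $g$ by a blockwise polynomial $\bar g$ with $|\bar g|\le2$, at a cost of $O(\eps^2)$. The settled points in $A^-$ are exactly those whose leaves lie below $v$, so by (C1) they contribute no error. For the unsettled points, use
\[
\bar g\,\ind_{A^-}=\int_{-2}^{2}\ind_{A^-\cap\{\bar g>t\}}\,dt-2\cdot\ind_{A^-}.
\]
Within a block, each set on the right is defined by at most $D$ polynomial inequalities. So (C2) bounds the total error by $O(\eta\delta_\ell)$.

The rounded codewords that reach $v$ are therefore within $O(\eta\delta_\ell)$ of $\mu|_{A_v}$ in $\|\cdot\|$. Lemma~\ref{lemma:smooth}(b) completes the step at $v$. Taking $C_1$ to be the largest constant over the nodes proves \eqref{eq:invariant}.

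A mislabelled point lies in $A_v\cap\{|\varphi_v|\le\delta_r\}$ for some $v$, so the error is at most $KM(\delta_r+\eps^2)\le\eps$. Since $\eta$ is of order $\eps^{1/r}$, the cost is
\[
O\Big(\eps^{-\frac{2d}{m}-\frac{2d}{(d+1)r}}\log^2(1/\eps)\Big).
\]
As $m$ is arbitrary, the first bound follows.

If $r\ge D$, treat one level per round. In round $\ell$, the sites route their points to depth $\ell-1$ and apply (C1) for each block and each internal node at that depth. The returned codewords determine the estimates at those nodes. If the earlier estimates have error $O(\eps^2)$, then by (R2) the misrouted points have weight $O(\eps^2)$. By Lemma~\ref{lemma:smooth}(b), the new estimates also have error $O(\eps^2)$. The final error is $O(\eps^2)$ and the cost is $O(\eps^{-2d/m}\log(1/\eps))$.
\end{proof}

\section{Analysis of arbitrary protocols}
\label{section:lower}
Fix $1\le r<D$. We will reduce from the following problem. Let $\Theta_1=\dots=\Theta_r=\Theta$ be a set of $n$ {\it addresses}, and let $\Theta_{r+1}=\{-1,1\}$. Choose $\theta_1\in\Theta$ and tables $F_i:\Theta_i\to\Theta_{i+1}$, $1\le i\le r$, independently and uniformly, and put $\theta_{i+1}=F_i(\theta_i)$. Site~1 holds the tables with odd index. Site~2 holds $\theta_1$ and the tables with even index. The other sites have no input.

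\begin{lemma}[after \cite{NW}]
\label{lemma:pointer}
After an $r$-round protocol in which the sites send $B$ bits, the one of Sites~1 and~2 that does not hold $F_r$ guesses $\theta_{r+1}$ correctly with probability at most
\[
\frac12+r\sqrt{\frac{B+r\log_2n}{n}},
\]
even if it is then told $\theta_1,\dots,\theta_r$.
\end{lemma}
\noindent
The Appendix gives a proof of this version.

The address $\theta_i$ will be the offset and slope of the $i$-th cut inside some small cubes. There are three things to arrange. Mass near one cut must be able to steer the next cut. Each position of a cut must select one table entry and no other. Finally, a moving cut sweeps over the background mass that keeps the density positive. This effect is much larger than that of the selected entry, and for $d\ge2$ we have to cancel it.

\subsection{The base distribution}
Let $b_D\ge0$ be a smooth function with integral $2^{-D}$ and compact support in $(0,2^{-D})$. For $i=D,\dots,1$ choose $t_i$ with $\max\operatorname{supp}b_i<t_i<2^{-i}$, and put
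\[
b_{i-1}(s)=b_i(s)+b_i(2t_i-s).
\]
Then $b_0$ is a probability density on $(0,1)$, and $t_1>\dots>t_D$ lie outside its support. Let $\beta_i$ be the product of $b_i(x_1)\,dx_1$ with the uniform probability measure on $[\tau,2\tau]^{d-1}$. For $d=1$ the second factor is omitted.

\begin{lemma}
\label{lemma:base}
If $\tau$ is small enough, then at every internal node of the recursion for $\beta_0$ we have $\lambda_2>\lambda_3$. The eigenfunction depends only on $x_1$, has positive derivative, and vanishes on a hyperplane that misses the support of the node's measure. On the leftmost branch, the measure at depth $i<D$ is $\beta_i$ and its cut is $\{x_1=t_{i+1}\}$.
\end{lemma}
\begin{proof}
Let $P$ be the one-dimensional operator of $b_i$, and let $I$ be the convex hull of its support. If $Z$ has density proportional to $\kappa(x,\cdot)b_i$, then
\[
(Pg)'(x)=\sigma^{-2}\operatorname{Cov}(Z,g(Z))
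=\sigma^{-2}\int_I\operatorname{Cov}(Z,\ind\{Z>s\})\,g'(s)\,ds .
\]
The kernel on the right is bounded, and it is positive for $s$ in the interior of $I$. By Jentzsch's theorem \cite[Theorem V.6.6]{Schaefer}, the spectral radius of such an integral operator is a positive simple eigenvalue with a positive eigenfunction. This operator represents $P$ modulo constants. Hence $\lambda_2$ is positive and simple, and by the same formula its eigenfunction can be taken to have positive derivative everywhere. That eigenfunction is orthogonal to the constants, so it has one zero, inside $I$, and is negative at the origin. For $i<D$, symmetry puts the zero at $t_{i+1}$.

The eigenvalues for a product measure are products of the eigenvalues for its factors. The second eigenvalue of the transverse factor tends to $0$ with $\tau$. So for small $\tau$ the second eigenvalue of $\beta_i$ is simple, and its eigenfunction is the one just found. By induction, every node at depth $i$ carries a translate or a mirror image of $\beta_i$.
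\end{proof}

\subsection{The influence of one point on a cut}
Fix $0\le i<D$. Let $\dot\gamma_y$ be the derivative of $\nu\mapsto\gamma_\nu$ at $\beta_i$, in the direction of a unit mass at $y$. The next lemma implies that masses placed on a parallel hyperplane control any finite set of Taylor coefficients of the cut.

\begin{lemma}
\label{lemma:control}
Let $U$ be a nonzero linear combination of evaluations of partial derivatives (of order zero or more) at finitely many points of $(0,1)^{d-1}$. For $d=1$, let $U$ be the identity on $\R$. Then $y\mapsto U(\dot\gamma_y)$ extends to an analytic function on $\R^d$ that tends to $0$ at infinity and is not identically zero. If $d\ge2$ and $s\ne t_{i+1}$, it does not vanish identically on any nonempty open subset of the hyperplane $\{y_1=s\}$.
\end{lemma}
\begin{proof}
Write $t=t_{i+1}$, and let $\varphi,\lambda,P,\deg$ belong to $\beta_i$. The eigenvalue equation is $\int\kappa(x,z)(\varphi(z)-\lambda\varphi(x))\,d\beta_i(z)=0$. Differentiating in the direction of a unit mass at $y$ gives
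\begin{equation}
\label{eq:linearized}
(\lambda-P)\dot\varphi=k_y-\dot\lambda\varphi,\qquad
k_y(x)=\frac{\kappa(x,y)\,(\varphi(y)-\lambda\varphi(x))}{\deg(x)} .
\end{equation}
Also $\dot\gamma_y(x')=-\dot\varphi(t,x')/\varphi'(t)$. Put $\tilde U(g)=U(g(t,\cdot))$, so that $\tilde U(\varphi)=0$. By \eqref{eq:linearized} and the eigengap, in $L^2(\beta_i)$ the function $\dot\varphi$ equals a fixed bounded operator applied to $k_y$, plus a multiple of $\varphi$. The functional $\tilde U\circ P$ is bounded on $L^2(\beta_i)$ and annihilates $\varphi$. Hence $\tilde U(P\dot\varphi)=\int a\,k_y\,d\beta_i$ for some $a\in L^2(\beta_i)$ independent of $y$. Applying $\tilde U$ to \eqref{eq:linearized} yields
\begin{equation}
\label{eq:influence}
-\lambda\varphi'(t)\,U(\dot\gamma_y)=\tilde U(k_y)+\int a\,k_y\,d\beta_i .
\end{equation}
The right side is analytic in $y\in\R^d$ and tends to $0$ at infinity.

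Let $d\ge2$ and fix $y_1=s\ne t$. As a function of $y'$, the right side of \eqref{eq:influence} is the convolution of a Gaussian with the compactly supported distribution
\[
e^{-(s-t)^2/(2\sigma^2)}\,\varphi(s)\,\frac{U}{\deg(t,\cdot)}+a_s ,
\]
where $a_s$ is an integrable function obtained by integrating out $x_1$. The first term is nonzero and has finite support, so it cannot cancel the second. Convolution with a Gaussian is injective on compactly supported distributions, as one sees from the Fourier transform. So we have a nonzero analytic function of $y'$, which cannot vanish on an open set.

For $d=1$, translating $\beta_i$ translates its cut. Thus $-\int\dot\gamma_y\,b_i'(y)\,dy=1$, and $\dot\gamma_y$ is not identically zero.
\end{proof}

When $d=1$, we use the freedom in the choice of $t_i$, which is made after $b_i$ is fixed, to ensure that $\dot\gamma_{t_i}\ne0$ for each $\beta_i$ with $1\le i<D$. The base distribution is now fixed. It depends only on $d,\sigma,D$.

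\subsection{Scales and background}
\label{section:scales}
Fix a large integer $q$, and let $\rho\to0$. Put
\begin{equation}
\label{eq:scales}
h=\rho^q,\qquad w_1=\rho^{d+3},\qquad w_{i+1}=\rho^{d+3}h^{(d+1)/2}w_i,\qquad \eps=\rho^{d+1}w_{r+1}.
\end{equation}
The address $\theta_i$ will move the $i$-th cut on the scale $w_i$. Fix $m\ge2$, independently of $\rho$, so large that
\[
\xi:=\rho^mh^{-dr}\le\eps^3 .
\]
From now on, implied constants may depend on $q$ and $m$, but not on $\rho$ or on the tables. The address set is $\Theta=(h\mathbb{Z}\cap[-1,1])^d$, so $n$ is of order $h^{-d}$.

We choose finite sets $\mathcal P_i\subset\{t_i\}\times(0,1)^{d-1}$ for $i=r+1,\dots,1$, in this order. Once $\mathcal P_i$ is chosen, let $J_i$ be the space of tuples of polynomials in $x'-p'$ of degree less than $m$, one for each $p\in\mathcal P_i$, normed by their coefficients. The {\it jet} of a function of $x'$ is its tuple of Taylor polynomials in $J_i$. Let $G_{i-1}(y)\in J_i$ be the jet of $\dot\gamma_y$ for the measure $\beta_{i-1}$.

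Let $\mathcal P_{r+1}$ be a single point. For $d\ge2$ and $1\le i\le r$, Lemma~\ref{lemma:control} shows that the vectors $G_i(y)$ span $J_{i+1}$ as $y$ ranges over any nonempty open subset of $\{t_i\}\times(0,1)^{d-1}$. So we can choose disjoint sets $\mathcal M_i$ and $\mathcal C_i$ there such that
\[
\{G_i(p):p\in\mathcal M_i\}\quad\text{and}\quad\{G_i(p):p\in\mathcal C_i\}\quad\text{are both bases of }J_{i+1}.
\]
Put $\mathcal P_i=\mathcal M_i\cup\mathcal C_i$. The table will be stored near $\mathcal M_i$, and the cancellation will take place near $\mathcal C_i$. For $d=1$ we have $\mathcal P_i=\{t_i\}$, $J_{i+1}=\R$ and $G_i(t_i)\ne0$.

Finally, take an open set to the right of $t_1$ on which the density of $\beta_0$ is bounded below by a positive constant. By Lemma~\ref{lemma:control}, no nonzero linear functional of $G_0$ is constant on this set. So it contains a finite set $\mathcal P_0$ for which the vectors $(G_0(p),1)$ form a basis of $J_1\times\R$. None of these points depends on $\rho$.

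Let $Q_p=p+[-\rho,\rho]^d$. For small $\rho$ these cubes are disjoint and lie in $\Omega$. Define the {\it background}
\[
\mu^*=\beta_0+\rho\sum_{i=1}^{r+1}\sum_{p\in\mathcal P_i}\ind_{Q_p}.
\]
Call a positive measure {\it close} if its density differs from that of $\beta_0$ by $O(\rho)$, and only on the cubes. By Lemmas~\ref{lemma:smooth} and~\ref{lemma:base} and induction down the tree, its node measures are within $O(\rho^{d+1})$ in total variation of those of $\beta_0$. Its cuts are graphs within $O(\rho^{d+1})$ of the corresponding hyperplanes, and their $C^m$ norms are $O(1)$.

The background is close. Let $\gamma_i^*$ be the $i$-th cut on its leftmost branch, and let $\mu_i^*$ be its measure at depth $i$ on that branch. For $0\le i\le r$ define
\[
\Phi_i(\nu)=\text{the jet of }\ \gamma_{\mu_i^*+\nu}-\gamma^*_{i+1}\ \text{ in }J_{i+1}.
\]
By Lemma~\ref{lemma:smooth}(c), $\Phi_i$ is defined on a ball in $C^m(\Omega)^*$ of radius independent of $\rho$. Its first two derivatives are $O(1)$ there, and $\Phi_i(0)=0$. If $\|\nu\|=o(1)$ and $\pi$ is a probability measure on $Q_p$ with $p\in\mathcal P_i$, then
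\begin{equation}
\label{eq:derivative}
\Phi_i'(\nu)\,\pi=G_i(p)+o(1).
\end{equation}
We solve equations involving $\Phi_i$ by the following elementary fact.

\begin{lemma}
\label{lemma:solve}
In a fixed finite dimension, let $H$ be continuous with $H(c)=a+Ec+O(R^2)$ for $|c|=O(R)$. Suppose $R\to0$, $|a|=O(R)$ and $\|E^{-1}\|=O(1)$. Then $H$ has a zero $c=-E^{-1}a+O(R^2)$.
\end{lemma}
\begin{proof}
The map $c\mapsto c-E^{-1}H(c)$ sends the ball of radius $R$ about $-E^{-1}a$ into the concentric ball of radius $O(R^2)$. Apply Brouwer's fixed point theorem.
\end{proof}

On a cube $Q_p$ with $p\in\mathcal P_i$ and $i\ge1$, we use the coordinates
\[
u=x_1-\gamma_i^*(x'),\qquad y=(x'-p')/\rho\in Y:=[-1,1]^{d-1},\qquad dx=\rho^{d-1}\,du\,dy.
\]
The cube contains the region $|u|\le\rho/2$, $y\in Y$. If the cut moves from $u=0$ to $u=z_p(y)$ in each cube of level $i$, the background on its left changes by
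\[
\nu(z)=\rho\sum_{p\in\mathcal P_i}\big(\ind\{u<z_p(y)\}-\ind\{u<0\}\big)\ind_{Q_p}.
\]

\subsection{Storing the tables}
\label{section:tables}
In this subsection $d\ge2$. For $\theta=(\theta^0,\theta')\in\R\times\R^{d-1}$ let $\ell_\theta(y)=\theta^0+\theta'\cdot y$. We first represent each address by a position of the cut for which the swept background has no effect on the next jet.

\begin{lemma}
\label{lemma:cancel}
For $1\le i\le r$ and $\theta\in\Theta$ there is a tuple $z^i(\theta)$, equal to $w_i\ell_\theta$ at each $p\in\mathcal M_i$ and to a constant of size $O(w_i)$ at each $p\in\mathcal C_i$, such that
\[
\Phi_i\big(\nu(z^i(\theta))\big)=0 .
\]
As elements of $J_i$, these tuples satisfy $z^i(\theta)=O(w_i/\rho)$ and $z^i(\theta)+z^i(-\theta)=O(w_i^2)$.
\end{lemma}
\begin{proof}
For a test function $g$, written as $g_p(u,y)$ on $Q_p$,
\[
\int g\,d\nu(z)=\rho^d\sum_p\int_Yz_p(y)\,g_p(0,y)\,dy+O(\rho^d\|z\|_\infty^2).
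\]
So $\rho^{-d}\Phi_i(\nu(z))=\Lambda z+O(\|z\|_\infty^2)$, where $\Lambda$ is linear and $|\Lambda z|=O(\|z\|_\infty)$. By \eqref{eq:derivative}, a constant $c_p$ at $p\in\mathcal C_i$ contributes $2^{d-1}c_p(G_i(p)+o(1))$ to $\Lambda z$. These vectors form a basis, so Lemma~\ref{lemma:solve} applies with $R=w_i$. It gives constants that are linear in $w_i\theta$ up to $O(w_i^2)$. The factor $1/\rho$ comes from expressing $y$ in terms of $x'-p'$.
\end{proof}

At the last level let $z^{r+1}(\pm1)$ be the constant $\pm w_{r+1}$. It satisfies the same two size estimates.

Fix a smooth probability density $\chi$ with compact support in the interior of $Y$. For $p\in\mathcal M_i$, let $\pi_{p,\theta}$ be the probability measure on the surface $u=w_i\ell_\theta(y)$ under which $y$ has density $\chi$. For $\theta\in\Theta_i$ and $\zeta\in\Theta_{i+1}$ we choose coefficients $c(\theta,\zeta)$ such that
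\begin{equation}
\label{eq:steer}
\Phi_i\Big(\nu(z^i(\theta))+\sum_{p\in\mathcal M_i}c_p(\theta,\zeta)\,\pi_{p,\theta}\Big)=z^{i+1}(\zeta).
\end{equation}
By Lemma~\ref{lemma:cancel} and \eqref{eq:derivative}, the left side is $E_\theta c+O(|c|^2)$ with $\|E_\theta^{-1}\|=O(1)$. So Lemma~\ref{lemma:solve} gives a solution $c(\theta,\zeta)=E_\theta^{-1}z^{i+1}(\zeta)+O(w_{i+1}^2/\rho^2)$. The set $\Theta_{i+1}$ is symmetric about $0$. Hence, for uniform $\zeta$,
\begin{equation}
\label{eq:coefficients}
c(\theta,\zeta)=O(w_{i+1}/\rho),\qquad \mathbb E_\zeta\,c(\theta,\zeta)=O(w_{i+1}^2/\rho^2).
\end{equation}

Next we need a density that acts like $\pi_{p,\theta}$ when cut at address $\theta$, and has almost no effect otherwise. Choose a smooth $\psi$ with compact support in $(-1,0)$ such that $\int\psi=1$ and $\int s^j\psi(s)\,ds=0$ for $0<j<m$. Extend it to an odd function on $\R$. All moments of the extension of order less than $m$ vanish. Define the {\it ridge}
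\begin{equation}
\label{eq:ridge}
\Psi_{p,\theta}=\frac{\chi(y)}{\rho^d\,h\,w_i}\;\psi\Big(\frac{u-w_i\ell_\theta(y)}{\rho\,h\,w_i}\Big).
\end{equation}
It is supported in $Q_p$ and has integral zero.

\begin{lemma}
\label{lemma:ridge}
For $\theta,\vartheta\in\Theta$ we have $\|\Psi_{p,\vartheta}\|=O(\rho^m)$ and
\[
\Big\|\Psi_{p,\vartheta}\,\ind\{u<w_i\ell_\theta(y)\}-\ind\{\vartheta=\theta\}\,\pi_{p,\theta}\Big\|=O(\rho^m).
\]
\end{lemma}
\begin{proof}
Let $\|g\|_{C^m}\le1$ and put $\Xi(a,y)=\chi(y)\,g_p(w_i(\ell_\vartheta(y)+a),y)$. Extended by zero in $y$, this function has $C^m$ norm $O(1)$ on $[-h,h]\times\R^{d-1}$. The integral of $g$ against the truncated ridge is
\[
\int\psi(s)\,H(\rho hs)\,ds,\qquad H(a)=\int\Xi(a,y)\,\ind\{a<\ell_{\theta-\vartheta}(y)\}\,dy .
\]
Whenever $H$ is $C^m$ on $|a|\le\rho h$ with $H^{(m)}=O(h^{-m})$, Taylor's formula and the vanishing moments bound this integral by $O(\rho^m)$. This covers the untruncated ridge, where the indicator is absent. It also covers the case $\theta'=\vartheta'$, $\theta\ne\vartheta$, where $|\theta^0-\vartheta^0|\ge h$ makes the indicator constant.

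If $\theta'\ne\vartheta'$, let $e=(\theta'-\vartheta')/|\theta'-\vartheta'|^2$, so that $|e|\le1/h$. Replacing $y$ by $y+ae$ gives
\[
H(a)=\int_{\ell_{\theta-\vartheta}(y)>0}\Xi(a,y+ae)\,dy .
\]
The domain no longer depends on $a$, and again $H^{(m)}=O(h^{-m})$.

If $\theta=\vartheta$, the indicator restricts $s$ to $(-1,0)$. The moment conditions on that interval give $\int\Xi(0,y)\,dy+O(\rho^m)=\int g\,d\pi_{p,\theta}+O(\rho^m)$.
\end{proof}

The table $F_i$ is stored in the signed density
\[
f_i=\sum_{p\in\mathcal M_i}\ \sum_{\theta\in\Theta}c_p(\theta,F_i(\theta))\,\Psi_{p,\theta},\qquad 1\le i\le r.
\]
Many ridges pass through each point, but their contributions are independent and nearly centered. This is the source of the exponent $(d+1)/2$ in \eqref{eq:scales}.

\begin{lemma}
\label{lemma:small}
With probability $1-o(1)$, we have $\|f_i\|_\infty\le\rho^{3/2}$ for all $1\le i\le r$.
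\end{lemma}
\begin{proof}
Fix $x\in Q_p$. Ridges with the same slope have disjoint supports, so $O(h^{1-d})$ ridges are nonzero at $x$. The corresponding terms of $f_i(x)$ are independent. By \eqref{eq:scales}, \eqref{eq:coefficients} and \eqref{eq:ridge}, each term has size $O(\rho^2h^{(d-1)/2})$ and mean $O(\rho\,h^{(d-1)/2}w_{i+1})$. Since $w_{i+1}\le\rho h^{(d+1)/2}$, the means add up to $O(\rho^2)$. The squared sizes add up to $O(\rho^4)$. Hoeffding's inequality gives
\[
\mathbb P\big(|f_i(x)|>\rho^{3/2}/2\big)\le2e^{-c/\rho}
\]
for a constant $c>0$. The Lipschitz constant of $f_i$ is at most a fixed power of $1/\rho$, so a union bound over a net of polynomial size finishes the proof.
\end{proof}

It remains to store $\theta_1$. Let $\pi_p$ be the uniform probability density on $Q_p$. By the choice of $\mathcal P_0$, \eqref{eq:derivative} and Lemma~\ref{lemma:solve}, there is a combination $f_0=\sum_{p\in\mathcal P_0}c_p\pi_p$ with $c=O(w_1/\rho)$ such that
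\begin{equation}
\label{eq:start}
\Phi_0(f_0)=z^1(\theta_1),\qquad\int f_0=0,\qquad\|f_0\|_\infty=O(\rho^2).
\end{equation}
On the event of Lemma~\ref{lemma:small}, the measure
\[
\mu=\mu^*+f_0+f_1+\dots+f_r
\]
is positive and close. Its cuts follow the pointers.

\begin{lemma}
\label{lemma:follow}
On that event, let $\gamma_i$ be the $i$-th cut on the leftmost branch for $\mu$. For $1\le i\le r+1$ and $p\in\mathcal P_i$,
\[
\gamma_i-\gamma_i^*=z_p^i(\theta_i)+O(\xi)\quad\text{uniformly for }y\in Y.
\]
\end{lemma}
\begin{proof}
Taylor remainders on a cube are $O(\rho^m)$. So at each level it suffices to show that the jet of $\gamma_i-\gamma_i^*$ is $z^i(\theta_i)+O(\xi)$. By Lemma~\ref{lemma:ridge}, $\|f_j\|=O(\xi)$ for $j\ge1$. The case $i=1$ therefore follows from \eqref{eq:start}.

Assume the claim for some $i\le r$, and let $A$ be the set at depth $i$ on the leftmost branch. As $\mu$ is close, $A$ contains all cubes of levels greater than $i$ and misses all cubes of levels less than $i$. Also $\beta_0|_A=\beta_i$. Thus
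\[
\mu|_A=\mu_i^*+\nu(\gamma_i-\gamma_i^*)+f_i\ind_A+\sum_{j>i}f_j .
\]
In the second and third terms, replace the actual cut by the surfaces $u=z_p^i(\theta_i)$. The densities are bounded, so this costs $O(\xi)$ in total variation. Lemma~\ref{lemma:ridge} then gives, in the norm $\|\cdot\|$,
\[
\mu|_A=\mu_i^*+\nu(z^i(\theta_i))+\sum_{p\in\mathcal M_i}c_p(\theta_i,\theta_{i+1})\,\pi_{p,\theta_i}+O(\xi).
\]
By \eqref{eq:steer} and the Lipschitz bound on $\Phi_i$, the next jet is $z^{i+1}(\theta_{i+1})+O(\xi)$.
\end{proof}

\subsection{Dimension one}
\label{section:one}
When $d=1$, a cut is a single point and there is no room for cancellation. Instead we let its offset depend on the whole history $(\theta_1,\dots,\theta_i)$:
\[
z^1=w_1\theta_1,\qquad z^{i+1}=\Phi_i(\nu(z^i))+w_{i+1}\theta_{i+1}.
\]
By \eqref{eq:derivative}, the map $z\mapsto\Phi_i(\nu(z))$ has derivative $\rho(G_i(t_i)+o(1))$, and $G_i(t_i)\ne0$. Hence all offsets are $O(w_1)$. Distinct histories of length $i$ give offsets at least $hw_i$ apart, by induction. Indeed, two histories of length $i+1$ that differ only in the last entry give offsets at least $hw_{i+1}$ apart. If they differ earlier, the distance is at least $c\rho hw_i-2w_{i+1}$ for a constant $c>0$. This exceeds $hw_{i+1}$, since $w_{i+1}=\rho^4hw_i$.

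For every history in $\Theta^i$, let $f_i$ contain one ridge \eqref{eq:ridge}, with $\chi=1$ and centered at $u=z^i$. Its coefficient $c$ solves
\[
\Phi_i\big(\nu(z^i)+c\,\pi\big)=\Phi_i(\nu(z^i))+w_{i+1}F_i(\theta_i),
\]
where $\pi$ is the unit mass at $u=z^i$. By Lemma~\ref{lemma:solve} we may take $c=O(w_{i+1})$. Thus $f_i$ depends only on $F_i$. The ridges are disjoint, so $\|f_i\|_\infty=O(\rho^3)$ and the conclusion of Lemma~\ref{lemma:small} always holds. The proof of Lemma~\ref{lemma:ridge} applies with only the cases of equal slope. There are $O(h^{-r})$ ridges, so their errors add up to $O(\xi)$. With $f_0$ as in \eqref{eq:start}, the proof of Lemma~\ref{lemma:follow} gives $\gamma_i-\gamma_i^*=z^i+O(\xi)$ along the actual history.

\subsection{The lower bound}
\begin{theorem}
\label{thm:lower}
Fix $d\ge1$, $\sigma>0$, $S\ge2$, a tree $T$ of depth $D$, and $1\le r<D$. There is $M_0=M_0(d,\sigma,D)$ with the following property. For every $M\ge M_0$ and $\alpha<2d/((d+1)r)$, all sufficiently small $\eps$, and all $N\ge\eps^{-3(d+1)}$,
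\[
B_r(\eps,N)\ge\eps^{-\alpha}.
\]
This remains true if the replies of the server are free.
\end{theorem}
\begin{proof}
Fix $q$, and determine $\rho$ from $\eps$ by \eqref{eq:scales}. Given an instance of pointer chasing, Sites~1 and~2 form the measures
\[
\mu^*+S\sum_{i\text{ odd}}f_i\qquad\text{and}\qquad\mu^*+S\sum_{i\text{ even}}f_i,
\]
and the other sites take $\mu^*$. This needs no communication. On the event of Lemma~\ref{lemma:small}, these measures are positive, have the same mass $1+o(1)$, and have average $\mu$. A site whose measure is not positive uses $\mu^*$ instead. We work on that event from now on.

Each site normalizes its measure and turns it into $N$ points. It divides $\Omega$ into cells of side $1/\lceil\eps^{-3}\rceil$ and moves the mass of each cell to its center. It then rounds these masses to multiples of $1/N$ with sum $1$, which costs $O(\eps^3)$ in total variation. The densities are bounded and the cuts are Lipschitz graphs. So, by Lemma~\ref{lemma:smooth} and induction down the tree, every node measure changes by $O(\eps^3)$ in $\|\cdot\|$ and every cut moves by $O(\eps^3)$.

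We check regularity. As $\rho\to0$, the masses and eigengaps at all internal nodes converge to those of $\beta_0$, and the eigenfunctions converge in $C^1$. The density of $\mu$ converges uniformly to that of $\beta_0$. Hence (R1) holds, and the mass in (R2) is at most $M_0t+O(\eps^3)$, for a constant $M_0$ that depends only on $\beta_0$. The pooled data are therefore $(M_0,\eps)$-regular for small $\eps$.

Now run the clustering protocol, and suppose its error is at most $\eps$. Each site then mislabels at most an $S\eps$ fraction of its points. Every leaf contains a known part of the support of $\beta_0$ of mass at least $2^{-D}$. So each site can match labels to leaves by majority vote on these parts.

Let $\bar z=0$ if $d\ge2$, and $\bar z=\Phi_r(\nu(z^r))$ if $d=1$. In both cases $\bar z$ is known once $\theta_1,\dots,\theta_r$ are known. In the cube of level $r+1$, consider the slab $|u-\bar z|<w_{r+1}/2$. It holds a fraction of order $\rho^dw_{r+1}=\eps/\rho$ of the points of each site. By Lemma~\ref{lemma:follow} and Section~\ref{section:one}, the $(r+1)$-st cut is at
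\[
u=\bar z+\theta_{r+1}w_{r+1}+O(\eps^3).
\]
The whole slab goes to the left child if $\theta_{r+1}=1$, and to the right child otherwise. Since $\eps/\rho$ is much larger than $S\eps$, a majority vote on the slab reveals $\theta_{r+1}$ to either site.

This succeeds with probability at least $2/3-o(1)$. By Lemma~\ref{lemma:pointer}, the sites send at least a constant times $n$ bits. By \eqref{eq:scales},
\[
\frac{\log n}{\log(1/\eps)}\longrightarrow\frac{qd}{qr(d+1)/2+(r+1)(d+3)+d+1}\qquad(\rho\to0).
\]
The right side exceeds $\alpha$ when $q$ is large enough.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give \eqref{eq:main}.

\begin{theorem}
\label{thm:main}
Fix $d\ge1$, $\sigma>0$, $S\ge2$, a tree $T$ of depth $D$, and $M\ge M_0(d,\sigma,D)$. For $1\le r<D$,
\[
\lim_{\eps\to0}\frac{\log B_r(\eps)}{\log(1/\eps)}=\frac{2d}{(d+1)r},
\]
and for $r\ge D$ we have $B_r(\eps)\le\eps^{-o(1)}$.
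\end{theorem}

\section{Conclusion}
\label{section:conclusion}
We have found the communication exponent of recursive normalized cuts, for every number of rounds, on regular data with a fixed dimension, Gaussian bandwidth, number of sites and tree. In this setting the single round of \cite{YWWWW} permits subpolynomial communication for two clusters. From three clusters on, it requires $\eps^{-2d/(d+1)+o(1)}$ bits in the worst case, and the cost remains polynomial until there is one round per level.

The result concerns worst-case data and the reproduction of recursive cuts rounded by sign. It does not cover methods that use several eigenvectors of a single Laplacian. We have not determined the factor $\eps^{o(1)}$, or the dependence on the parameters that we held fixed.

\section*{Appendix: proof of Lemma~\ref{lemma:pointer}}
We adapt the standard argument \cite{NW,Yehudayoff} to simultaneous rounds. By averaging, we may assume that the protocol is deterministic. All messages of the server and of the sites without input are then determined by the messages of Sites~1 and~2.

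Let $V_i$ consist of $\theta_1,\dots,\theta_i$ and the messages of Sites~1 and~2 in the first $i$ rounds, with $V_0$ empty. Let $W_i$ be the message sent in round $i$ by the holder of $F_i$. Given $V_{i-1}$, the message $W_i$ is a function of that site's input. The other message of round $i$, and the address $\theta_i$, are functions of the other site's input. By induction, the two inputs are independent given $V_i$.

Let $\Delta_i$ be the expected total variation distance between the law of $\theta_{i+1}$ given $V_i$ and the uniform law. Then $\Delta_0=0$. For $j\in\Theta$, let $t_j(V_{i-1},W_i)\in[0,1]$ be the distance between the law of $F_i(j)$ given $(V_{i-1},W_i)$ and the uniform law. Conditional independence gives $\Delta_i=\mathbb E\,t_{\theta_i}(V_{i-1},W_i)$, and it also shows that $\theta_i$ is independent of $W_i$ given $V_{i-1}$. Replacing the conditional law of $\theta_i$ by the uniform one, we get
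\[
\Delta_i\le\Delta_{i-1}+\frac1n\sum_{j\in\Theta}\mathbb E\,t_j(V_{i-1},W_i).
\]
The entries of $F_i$ are independent, so the mutual informations satisfy
\[
\sum_{j\in\Theta}I\big(F_i(j);V_{i-1},W_i\big)\le I\big(F_i;V_{i-1},W_i\big)\le B+r\log_2n .
\]
By the inequalities of Pinsker and Jensen, $\Delta_i\le\Delta_{i-1}+\sqrt{(B+r\log_2n)/n}$. Finally, given $V_r$, the bit $\theta_{r+1}=F_r(\theta_r)$ is independent of the input of the site that does not hold $F_r$. That site therefore guesses it with probability at most $1/2+\Delta_r$. \qed

\end{document}
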